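\documentclass[11pt,oneside,reqno]{amsart}
\usepackage{geometry,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newtheorem{prob}[thm]{Problem}
\def\E{\mathbb E}\def\V{\mathbb V}\def\F{\mathcal F}\def\M{\mathcal M}
\def\cL{\mathcal L}\def\cP{\mathcal P}\def\s{\mathcal S}
\def\eps{\varepsilon}\def\uU{\underline U}

\begin{document}
\title[The commute time with an arbitrary constraint set]{Dynamic minimisation of the commute time of a diffusion with an arbitrary Borel constraint set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A diffusion on $[0,1]$, reflected at both ends, must reach 1 and then travel to 0. Its scale density is prescribed on a set $C$ and is chosen elsewhere, irrevocably, when each level is first visited. The least expected cost was previously known only for two special shapes of $C$. We characterise it for every Borel set $C$ and every interior starting point, as the limit of a recursion in four real state variables. If the starting point lies in an interval contained in $C$, we also characterise it by a Bellman equation and show that $n$ decisions achieve it up to $O(n^{-1}\ln n)$. If $C$ is a finite union of intervals, the process starts in one containing 1, and only the drift is prescribed at levels first met on the return journey, we obtain a formula in exponential integrals.
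\end{abstract}
\maketitle

\section{Introduction}
Consider a diffusion
\[
X_t=x+\int_0^t\sigma(X_u)\,dB_u+\int_0^t\mu(X_u)\,du\quad\text{on }(0,1),
\]
reflected instantaneously at 0 and 1. Write $T_y=\inf\{t\ge0:X_t=y\}$, and let
\[
\s=\inf\{t>T_1:X_t=0\}
\]
be the commute time. The following problem is motivated by simulated tempering.

\begin{prob}\label{prob}
The dynamics are prescribed on a Borel set $C$. At any other level the drift is selected no later than the first visit, and cannot be revised. For a positive function $f$, minimise $\E\int_0^{\s}f(X_t)\,dt$.
\end{prob}

Without control, the expected cost from 0 is given by the commute time identity, which goes back to \cite{CRRST}. Jacka and Hern\'andez-Hern\'andez \cite{JH} solved the static problem started at 0, and solved Problem \ref{prob} for $C=[0,y)$ and $x\in C$. In \cite[Theorem 4.2]{HJ} the same authors treated $C=[0,\ell)\cup(i,1]$ with $x\ge i$, using an infinite-dimensional state. They suggested \cite[Section 5]{HJ} that finite unions of intervals might be tractable when $x$ lies in the top interval, and asked for a solution for general $C$. We know of no later work on that question. In both solved cases, decisions are taken at only one end of the visited interval. In general they are taken at both ends, and the two ends interact.

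Our main result, Theorem \ref{main}, identifies the value for every Borel set $C$ and every $x\in(0,1)$; the endpoints are covered by Remark \ref{ends}. Decisions need depend on the past through only four numbers: the two ends of the interval on which the dynamics have been fixed, its scale measure and its speed measure. Theorem \ref{explicit} gives an explicit answer for the finite unions suggested in \cite{HJ}, and for two intervals it reduces to the formula found there. Proposition \ref{blind} shows that, with free levels on both sides of $x$, it can be strictly suboptimal to follow a fixed plan until $T_1$, as the policies of \cite{JH,HJ} do. The constraint in \cite{HJ} can be read in two ways (Remark \ref{rules}), and Theorem \ref{main} covers both.

Section 2 sets up the model. Section 3 constructs the candidate value function, and Section 4 proves that it is the true one. We end with some open questions.

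\section{The model and notation}
\subsection{The model}
Let $\sigma$ and $f$ be positive Borel functions on $[0,1]$, and put $\rho=2f/\sigma^2$. A \emph{profile} is a Borel function $s':[0,1]\to(0,\infty)$ such that $s'$ and $m'=\rho/s'$ are integrable. We write $s$ and $m$ for the measures with these densities. Thus $s$ is the scale measure and $m$ is the speed measure weighted by $f$.

A profile is \emph{proper} if the unweighted speed density $2/(\sigma^2s')$ is also integrable, which is automatic when $\inf f>0$. A proper profile defines a reflecting diffusion, by a time change of reflecting Brownian motion.

Fix a proper profile $s_0$ and a Borel set $C\subseteq[0,1]$. Let $G=[0,1]\setminus C$, let $\M$ be the set of profiles equal to $s_0'$ a.e.\ on $C$, and put $\beta(A)=\int_{A\cap G}\sqrt\rho$. If $s\in\M$, $\beta(A)>0$ and $r=s(A\cap G)$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{CS}
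s(A)=s_0(A\cap C)+r,\qquad m(A)\ge m_0(A\cap C)+\beta(A)^2/r .
\end{equation}
Equality holds exactly when $s'$ is a constant multiple of $\sqrt\rho$ a.e.\ on $A\cap G$.

As $\eps\downarrow0$, the proper profiles $s'\vee\eps s_0'$ converge to $s'$ in $L^1$, and so do the corresponding densities $m'$. Every quantity that we minimise is upper semicontinuous for this convergence. When constructing policies we may therefore treat all profiles as proper.

\subsection{The control setting}
A \emph{policy} consists of a filtered probability space satisfying the usual conditions, a Brownian motion $B$, a random proper profile $s'$, and a continuous adapted process $X$ in $[0,1]$ with $X_0=x$ and $\s<\infty$ a.s. As in \cite{HJ}, we require that $s'(X)$ is predictable and that
\[
Y_t:=\int_x^{X_t}s'(y)\,dy=\int_0^t(s'\sigma)(X_u)\,dB_u+\Lambda^0_t-\Lambda^1_t .
\]
Here $\Lambda^0$ and $\Lambda^1$ are continuous, adapted and nondecreasing, and grow only when $X=0$ and $X=1$ respectively. Since $s'(y)=s'(X_{T_y})$, the profile on the levels visited by time $t$ is $\F_t$-measurable.

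We consider two forms of the constraint.
\begin{itemize}
\item Under the \emph{rigid rule}, put $\M_y=\M$ for every $y$.
\item Under the \emph{flexible rule}, let $\M_y$ consist of the profiles
\[
u\mapsto s'(u)\exp\int_{G\cap[u,y]}g,\qquad s\in\M,\quad g\in L^1[0,1],
\]
where $[u,y]=\emptyset$ if $u>y$. The extra factor alters the drift only on $G$, but it may rescale $s'$ on parts of $C$ below $y$.
\end{itemize}
In both cases $\M_0=\M$, and $\M_y$ increases with $y$. A policy is \emph{admissible} if a.s.\ $s\in\M_y$ for $y=\min_{t\le T_1}X_t$. Its payoff is $\cP=\E\int_0^\s f(X_t)\,dt$, and $\V(x)$ is the infimum of $\cP$ over admissible policies. Our statements hold under either rule unless one is specified.

We attach to a policy an \emph{initial interval} $[i_0,j_0]\ni x$ on which $s$ is non-random; the choice $\{x\}$ is always allowed. Define
\begin{gather*}
I_t=i_0\wedge\min_{u\le t}X_u,\quad J_t=j_0\vee\max_{u\le t}X_u,\quad R_t=s[I_t,J_t],\quad M_t=m[I_t,J_t],\\
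Z_t=(I_t,J_t,R_t,M_t),\qquad T=T_0\wedge T_1,\qquad \psi=\int_{i_0}^x s[u,x]\,m(du).
\end{gather*}

\subsection{Heuristic for the solution}
We shall see that the running cost can be exchanged for a terminal cost depending only on $Z_T$ and $X_T$. If the controller fixes the profile on a slightly larger interval, then $X$ reaches one of the two new ends with the gambler's ruin probabilities. Repeating this step gives a recursion for functions of $Z$. The work lies in showing that nothing is gained by deciding continuously, or by using the rest of the path.

\section{The candidate payoff}
\subsection{Initial calculations}
For a profile $s$, put
\begin{equation}\label{Pi}
\Pi(y)=\int_y^1s[u,1]\,m(du)+\int_0^1s[0,u]\,m(du)
=s[y,1]\,m[y,1]+\int_0^ym[v,1]\,s(dv).
\end{equation}
The two forms agree by Fubini's theorem. The function $\Pi$ is decreasing, and $\Pi(0)=s[0,1]m[0,1]$. The commute time identity extends to random profiles as follows.

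\begin{lem}\label{identity}
Every policy satisfies $\cP+\psi=\E\,\Pi(I_{T_1})$.
\end{lem}
\begin{proof}
Put $\hat s(y)=\int_x^ys'$, and let $\nu$ be the density of the image of $m$ under $\hat s$, so that $\nu\circ\hat s=\rho/s'^2$ a.e. If $L^a$ is the local time of $Y$ at $a$, the occupation formula \cite[VI.1]{RY} gives
\[
\int_0^tf(X_u)\,du=\tfrac12\int\nu(a)L^a_t\,da .
\]
Let $\eta_a$ be the first time at which $a\in\hat s([I_t,J_t])$. We take for $\nu(a)$ the lower one-sided derivative of the image measure from the side of the origin. It is then $\F_{\eta_a}$-measurable on $\{\eta_a<\infty\}$.

On $[\eta_a,T_1]$, Tanaka's formula shows that $(Y-a)^+-\frac12L^a$ is a local martingale, because $\Lambda^1$ is constant there and $\Lambda^0$ does not grow when $Y>a$. Also $(Y-a)^+$ takes its largest value at $T_1$. Localising, and using this bound in one direction and Fatou's lemma in the other, we obtain on $\{\eta_a\le T_1\}$
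\[
\tfrac12\E[L^a_{T_1}\mid\F_{\eta_a}]+(Y_{\eta_a}-a)^+=\E[\hat s(1)-a\mid\F_{\eta_a}],
\]
where both sides may be infinite. The term $(Y_{\eta_a}-a)^+$ equals $-a$ if $\hat s(i_0)\le a<0$, and vanishes otherwise. Multiplying by $\nu(a)$, taking expectations and integrating in $a$ gives
\[
\E\int_0^{T_1}f(X_t)\,dt+\psi=\E\int_{I_{T_1}}^1s[u,1]\,m(du).
\]
Now repeat the argument with $(a-Y)^+$ on $[\eta_a\vee T_1,\s]$, for those $a$ (all but countably many) with $\hat s(1)\ne a$ a.s. This process starts at zero and is largest at $\s$. Hence $\E\int_{T_1}^\s f(X_t)\,dt=\E\int_0^1s[0,u]\,m(du)$. Adding the two identities proves the lemma.
\end{proof}

A \emph{state} is a point $z=(i,j,R,M)$ with $0\le i\le j\le1$ and $R,M>0$. We work with pairs $F=(F^-,F^+)$ of functions of the state. The sign records whether the process is at the lower or the upper end of $[i,j]$. Inequalities between pairs are componentwise, and
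\[
F(z,p)=(1-p)F^-(z)+pF^+(z),\qquad 0\le p\le1 .
\]

With $A=[0,1]\setminus[i,j]$, define
\begin{align}
\Phi(z)&=\min_{s\in\M}\,(R+s(A))(M+m(A))\notag\\
&=\Big(\sqrt{(R+s_0(A\cap C))(M+m_0(A\cap C))}+\beta(A)\Big)^2,\label{Phi}\\
K(i,M)&=\inf_{s\in\M_i}\int_0^i(M+m[v,i])\,s(dv).\label{K}
\end{align}
The evaluation \eqref{Phi} follows from \eqref{CS}; it is the static calculation of \cite[Theorem 3.2]{JH}. Our terminal payoff $\Theta$ is given by
\[
\Theta^-=\Phi,\qquad
\Theta^+(z)=\begin{cases}\Phi(z),&j<1,\\ RM+K(i,M),&j=1.\end{cases}
\]

Call a stopping time $\zeta\le T$ an \emph{end time} if $I_\zeta<J_\zeta$ and $X_\zeta\in\{I_\zeta,J_\zeta\}$. We write $F[\zeta]$ for $F^-(Z_\zeta)$ or $F^+(Z_\zeta)$, according as $X_\zeta=I_\zeta$ or $X_\zeta=J_\zeta$. The time $T$ is an end time if $0<x<1$ or $i_0<j_0$. For an admissible policy, \eqref{Pi} then gives $\Pi(I_{T_1})\ge\Theta[T]$ on each of the events $\{T=T_0\}$ and $\{T=T_1\}$. Therefore
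\begin{equation}\label{lower}
\cP+\psi\ge\E\,\Theta[T]\ge\E[R_TM_T].
\end{equation}

\begin{rem}\label{ends}
Lemma \ref{identity} settles the endpoints at once: $\V(1)=K(1,0)$ and, as in \cite{JH}, $\V(0)=(\sqrt{s_0(C)m_0(C)}+\beta[0,1])^2$.
\end{rem}

Write $v\sim u$ if the part of $G$ between $v$ and $u$ is Lebesgue null.

\begin{lem}\label{Kflex}
Under the flexible rule,
\[
K(i,M)=M\,s_0\{v<i:v\sim i\}+\iint_{v<u<i,\ v\sim u}s_0(dv)\,m_0(du).
\]
\end{lem}
\begin{proof}
The integral in \eqref{K} equals $Ms[0,i]+\iint_{v<u<i}s(dv)m(du)$. On each nondegenerate class of $\sim$, the ratio $s'/s_0'$ is a.e.\ constant, and on the class of $i$ the constant is 1. Discarding the unrelated pairs gives the lower bound. For the upper bound, take $s'(v)=s_0'(v)e^{-n|G\cap[v,i]|}$, let $n\to\infty$ and use dominated convergence.
\end{proof}

\begin{rem}\label{rules}
Let $C=[0,\ell]\cup[i,1]$ and $0<\ell<y\le i$, and put $\kappa=\int_0^\ell m_0[v,\ell]\,s_0(dv)$. Then $K(y,M)=\kappa$ under the flexible rule, whereas $K(y,M)\ge\kappa+Ms_0[0,\ell]$ under the rigid rule. The admissible class in \cite{HJ} is defined by the rigid rule. However, the payoff after $T_1$ used there is $\kappa$, and the controls approximating it rescale one component of $C$ relative to the other. So \cite[Theorem 4.2]{HJ} should be read under the flexible rule.
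\end{rem}

\subsection{A finite-dimensional recursion}
An \emph{extension} of $z$ is a state
\[
z'=(i',j',R',M')=\big(i',\,j',\,R+s[i',i]+s[j,j'],\,M+m[i',i]+m[j,j']\big)
\]
with $i'\le i$, $j'\ge j$ and $s\in\M$. It carries a relative position $p\in[0,1]$ to
\[
p'=(s[i',i]+pR)/R'.
\]
An extension of an extension is again an extension. Define
\begin{equation}\label{rec}
U_0=\Theta,\qquad U_{n+1}(z,p)=\inf_{z'}U_n(z',p')\quad\text{for }p\in\{0,1\}.
\end{equation}
Since $z'=z$ is allowed, $U_n$ decreases to a limit $U$. This is our candidate. Put
\[
\Gamma=\Gamma(z)=\frac1{RM}\Big(\sqrt{(R+s_0(C))(M+m_0(C))}+\beta[0,1]\Big)^2\ge1,
\]
and note that $\Gamma$ does not increase under extension. Below, \emph{u.s.c.}\ means upper semicontinuous on each of the sets $\{j<1\}$ and $\{j=1\}$.

\begin{lem}\label{basic}
\begin{enumerate}
\item $RM\le U_n\le\Theta\le\Phi\le\Gamma RM$.
\item $U_n$ and $U$ are u.s.c.\ and nondecreasing in $M$.
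\item $U(z,p)\le U(z',p')$ for every extension and every $p\in[0,1]$.
\item Let $n\ge1$. Then $U_n^+(z)\le U_n^+(z')$ if $j'=j$, and $U_n^-(z)\le U_n^-(z')$ if $i'=i$.
\end{enumerate}
\end{lem}
\begin{proof}
(1) The integral in \eqref{K} is at most $s[0,i](M+m[0,i])$, so $\Theta\le\Phi$. The lower bound follows by induction, since $R'M'\ge RM$.

(2) The function $K$ is an infimum of continuous functions of $(i,M)$, indexed by $s\in\M$ and, under the flexible rule, by $g$. For fixed $s$, $y_-$ and $y_+$, the extension with $i'=i\wedge y_-$ and $j'=j\vee y_+$ maps each of the two sets continuously into one of them. Both properties now follow by induction, since infima preserve them.

(3) For $p\in\{0,1\}$, let $n\to\infty$ in $U_{n+1}(z,p)\le U_n(z',p')$. Both sides are affine in $p$.

(4) The infimum defining the left side ranges over a larger set.
\end{proof}

By (2), we may assume equality in \eqref{CS} on each of the two added intervals. So \eqref{rec} is a minimisation over at most four real numbers: $i'$, $j'$ and the two values of $r$.

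\subsection{A variational operator}
For $s\in\M$ and $y\notin(i,j)$, let $z(y)$ be the extension of $z$ that moves the nearer end to $y$. Denote its last two coordinates by $R(y)$ and $M(y)$. For Borel $F\ge0$, define
\begin{align*}
(\cL_sF)^-(z)&=\int_0^iF^+(z(y))\frac{R\,s(dy)}{R(y)^2}+\frac R{R(0)}\Theta^-(z(0)),\\
(\cL_sF)^+(z)&=\int_j^1F^-(z(y))\frac{R\,s(dy)}{R(y)^2}+\frac R{R(1)}\Theta^+(z(1)),
\end{align*}
and let $\cL F=\inf_{s\in\M}\cL_sF$, componentwise. This is the payoff from following a fixed profile until $X$ either crosses to the opposite end, where $F$ is paid, or reaches the boundary. In each line the weights sum to one.

The operator $\cL$ is monotone and concave, and
\begin{equation}\label{Lbounds}
\Phi/\Gamma\le RM\le\cL0\le\cL\Phi\le\Phi .
\end{equation}
For the last inequality, use the minimiser in \eqref{Phi}, along which $\Phi(z(y))$ is constant. Hence $\cL^N0$ increases to a limit $\uU\le\Phi$. By Fatou's lemma and induction, each $\cL^N0$ is u.s.c., and so Borel.

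\begin{lem}\label{disc}
For $n,k\ge1$ we have $U_{n+k}\le e^{\Gamma^2/k}\cL U_n$.
\end{lem}
\begin{proof}
We treat the lower end; the upper end is symmetric. The case $i=0$ is immediate. Otherwise take $s\in\M$ with $w:=(\cL_sU_n)^-(z)\le\Phi(z)$. Such $s$ exist, and only they matter for the infimum.

Put $t=\ln(R(y)/R)\in[0,\theta]$, $g(t)=U_n^+(z(y))$ and $c=e^{-\theta}\Theta^-(z(0))$. Then
\[
w=\int_0^\theta g(t)e^{-t}\,dt+c .
\]
By Lemma \ref{basic}, $g$ is nondecreasing, $g(t)e^{-t}\ge RM$, and $g(\theta)e^{-\theta}\le\Gamma c$. In particular $RM\theta\le\Phi(z)$, so $h:=\theta/k\le\Gamma/k$.

Use in \eqref{rec} the successive extensions corresponding to $t=h,2h,\dots,kh$. This gives
\[
U^-_{n+k}(z)\le\sum_{l=1}^k(e^h-1)e^{-lh}g(lh)+c .
\]
For $l<k$, the $l$th term is at most $e^h\int_{lh}^{(l+1)h}g(t)e^{-t}dt$. The $k$th term is at most $(e^h-1)\Gamma c$. So the right side is at most $(1+\Gamma(e^h-1))w\le e^{\Gamma h}w$.
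\end{proof}

The first part of the next lemma is the standard argument for monotone concave operators; see Du \cite{Du}.

\begin{lem}\label{contr}
Fix $z$, let $\Gamma=\Gamma(z)$ and $q=1-1/\Gamma$, and work on the set of extensions of $z$.
\begin{enumerate}
\item Let $F,F'\ge0$ be Borel, with $F\le\Phi$ and $F'\ge(1-\eps)F$ for some $\eps\ge0$. Then $\cL F'\ge(1-q\eps)\cL F$.
\item For $N\ge0$ and $k\ge1$, we have $\cL^N0\ge(1-q^N-\Gamma^3/k)\,U_{1+Nk}$.
\end{enumerate}
Consequently $\cL^N0\ge(1-q^N)U$, and $\uU\ge U$ at every state.
\end{lem}
\begin{proof}
(1) We may assume $\eps\le1$. Monotonicity and concavity give $\cL F'\ge(1-\eps)\cL F+\eps\cL0$, and \eqref{Lbounds} gives $\cL0\ge\cL F/\Gamma$.

(2) By (1), Lemma \ref{disc} and induction, $\cL^N0\ge(1-\eps_N)U_{1+Nk}$, where $\eps_0=1$ and $\eps_{N+1}=q\eps_N+\Gamma^2/k$. Summing the geometric series gives $\eps_N\le q^N+\Gamma^3/k$.

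For the last assertions, let $k\to\infty$ and then $N\to\infty$.
\end{proof}

\subsection{Explicit optimisation for finitely many intervals}\label{finite}
In this subsection the flexible rule applies, $n\ge1$, and
\begin{equation}\label{union}
C=\bigcup_{k=0}^n[c_k,d_k],\qquad 0=c_n\le d_n<c_{n-1}<d_{n-1}<\dots<c_0<d_0=1 .
\end{equation}
The lowest interval may be degenerate. Put $r_k=s_0[c_k,d_k]$ and $\mu_k=m_0[c_k,d_k]$. For $1\le k\le n$, put
\[
G_k=(d_k,c_{k-1}),\qquad\beta_k=\beta(G_k),\qquad
\kappa_k=\sum_{l=k}^n\int_{c_l}^{d_l}m_0[v,d_l]\,s_0(dv),
\]
and let $\kappa_{n+1}=0$. Given $\theta\in(0,\infty)^n$, set $b_0=r_0$, $H_n=1$ and
\[
a_k=b_{k-1}e^{\theta_k},\quad b_k=a_k+r_k,\quad h_k=H_k+\frac{r_k}{a_k},\quad H_{k-1}=h_k+\theta_k .
\]
With $\phi(y)=\int_y^\infty u^{-1}e^{-u}du$, define
\[
\Psi(\theta)=\sum_{k=0}^n\mu_kH_k+\sum_{k=1}^n\frac{\beta_k^2\,e^{-H_{k-1}}}{b_{k-1}\,(\phi(h_k)-\phi(H_{k-1}))}.
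\]
This continuous function attains its minimum. Indeed, the first sum diverges if some $\theta_k\to\infty$, and the second diverges if $\theta$ stays bounded and some $\theta_k\to0$.

For a single gap, the weight $H$ and the extremal in the next lemma were found in \cite[Section 3]{HJ}.

\begin{lem}\label{calc}
For $z=(c_0,1,r_0,\mu_0)$ we have $(\cL\Theta)^-(z)=\kappa_1+r_0\min\Psi$. The infimum over $s$ is attained by taking a minimiser $\theta$ of $\Psi$ and setting, for $y\in G_k$,
\begin{equation}\label{opt}
s[y,1]=b_{k-1}e^{H_{k-1}-H(y)},\qquad
\phi(H(y))=\phi(h_k)-\frac{\beta[d_k,y]}{\beta_k}\big(\phi(h_k)-\phi(H_{k-1})\big).
\end{equation}
\end{lem}
\begin{proof}
Take $s\in\M$, so that $R(y)=s[y,1]$ and $M(y)=m[y,1]$. Define $\theta_k=\ln(R(d_k)/R(c_{k-1}))$. Then $R(d_k)=a_k$ and $R(c_k)=b_k$. Let $F(y)=\Theta^+(z(y))$.

On $G_k$, Lemma \ref{Kflex} gives $F(y)=R(y)M(y)+\kappa_k$. Hence
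\[
\int_{G_k}F(y)\frac{s(dy)}{R(y)^2}=\int_{G_k}\frac{M(y)}{R(y)}s(dy)+\frac{\kappa_k}{b_{k-1}}-\frac{\kappa_k}{a_k}.
\]
On $[c_k,d_k]$ it gives $F(y)=R(y)M(y)+\int_{c_k}^yM(v)s(dv)+\kappa_{k+1}$, so $F'(y)=-R(y)m'(y)$. Integrating by parts,
\[
\int_{c_k}^{d_k}F(y)\frac{s(dy)}{R(y)^2}=\frac{F(d_k)}{a_k}-\frac{F(c_k)}{b_k}+\mu_k
=\frac{r_k}{a_k}M(d_k)+\frac{\kappa_k}{a_k}-\frac{\kappa_{k+1}}{b_k}.
\]
On summing over $k$, the terms in $\kappa$ telescope. Since $\Theta^-(z(0))=R(0)M(0)$, Fubini's theorem gives
\[
(\cL_s\Theta)^-(z)=\kappa_1+r_0\int_0^1H\,dm,\qquad
H(u)=1+\sum_{k\ge1:\,d_k<u}\frac{r_k}{a_k}+\int_{G\cap[0,u]}\frac{s(dy)}{R(y)} .
\]
Here $H=H_k$ on $[c_k,d_k]$. On $G_k$ we have $R(y)=b_{k-1}e^{H_{k-1}-H(y)}$, and $H$ runs from $h_k$ to $H_{k-1}$. By the Cauchy--Schwarz inequality,
\[
\beta_k^2\le\int_{G_k}H\,dm\int_{G_k}\frac{ds}H
=b_{k-1}e^{H_{k-1}}\big(\phi(h_k)-\phi(H_{k-1})\big)\int_{G_k}H\,dm .
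\]
Thus $\int_0^1 H\,dm\ge\Psi(\theta)$. Equality holds when $s'$ is proportional to $H\sqrt\rho$ on each gap, and \eqref{opt} achieves this for any $\theta$.
\end{proof}

\section{The dynamic solution}
We begin with the verification step. It rests on the fact that, between two crossings of the visited interval, any policy acts like a mixture of fixed profiles. The tools are the balayage argument of Az\'ema and Yor (see \cite[VI.4]{RY}) and a change of measure of $h$-transform type. No smoothness of $U$ is needed.

\begin{thm}\label{verif}
For every admissible policy with finite payoff and every end time $\zeta$,
\[
\E\big[\Theta[T]\mid\F_\zeta\big]\ge\uU[\zeta]\ge U[\zeta].
\]
\end{thm}
\begin{proof}
By Lemma \ref{contr}, it suffices to show that $\E[\Theta[T]\mid\F_\zeta]\ge(\cL^N0)[\zeta]$ for all $N$ and all end times. This is clear for $N=0$. Assume it for $F=\cL^N0$.

Let $\zeta'$ be the first time after $\zeta$ at which $X$ is at the opposite end of $[I_\zeta,J_\zeta]$, or $T$ if that is earlier. This is again an end time. Write $Z_\zeta=z=(i,j,R,M)$. Let $A\in\F_\zeta$ be an event on which $X_\zeta=i$ and $R,M\ge\delta$, for some constant $\delta>0$. The case $X_\zeta=j$ is symmetric. On $A$, for $\zeta\le t\le\zeta'$, put
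\[
W_t=s[X_t,j]=R-(Y_t-Y_\zeta),\qquad D_t=s[I_t,X_t]=R_t-W_t .
\]
Both are bounded by $R_T\le R_TM_T/\delta$, which is integrable by \eqref{lower}. So $W$ is a uniformly integrable martingale.

Let $g\in C^1_c(\mathbb R^4)$. The process $g(Z)$ is continuous, has finite variation, and moves only when $D=0$. Since $D_\zeta=0$, integration by parts gives
\[
g(Z_t)D_t=\int_\zeta^tg(Z_u)\,dR_u-\int_\zeta^tg(Z_u)\,dW_u .
\]
The last integral is therefore bounded by $2\|g\|_\infty R_T$, and has mean zero. Moreover, $dR_t$ is carried by the times at which $R_t=W_t=\E[W_{\zeta'}\mid\F_t]$. By optional projection,
\begin{equation}\label{mix}
\E[g(Z_{\zeta'})D_{\zeta'};A]=\E\Big[\int_\zeta^{\zeta'}g(Z_t)\,dR_t;A\Big]
=\E\Big[W_{\zeta'}\int_\zeta^{\zeta'}g(Z_t)\frac{dR_t}{R_t};A\Big].
\end{equation}
Each term is the integral of $g$ against a finite measure, so \eqref{mix} holds for all Borel $g\ge0$. We apply it with $g(Z_t)=F^+(Z_t)/R_t$.

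There are two outcomes at time $\zeta'$. If $X_{\zeta'}=j$, then $D_{\zeta'}=R_{\zeta'}$ and $W_{\zeta'}=0$. Otherwise $\zeta'=T=T_0$, so that $s\in\M$, $D_{\zeta'}=0$ and $W_{\zeta'}=R(0)$. Using the induction hypothesis at $\zeta'$ on the first outcome, and then \eqref{mix}, we obtain
\begin{align*}
\E[\Theta[T];A]&\ge\E\Big[F^+(Z_{\zeta'})\frac{D_{\zeta'}}{R_{\zeta'}}+\Theta^-(Z_{\zeta'})\frac{W_{\zeta'}}{R_{\zeta'}};A\Big]\\
&=\E\Big[\frac{W_{\zeta'}}R(\cL_sF)^-(z);A\Big]
\ge\E\Big[\frac{W_{\zeta'}}R(\cL F)^-(z);A\Big]=\E[(\cL F)^-(z);A].
\end{align*}
The last equality uses $W_\zeta=R$. Since $A$ and $\delta$ are arbitrary, the induction is complete.
\end{proof}

For $i\le x\le j$ with $i<j$, and $s\in\M$, put
\begin{equation}\label{start}
z=(i,j,s[i,j],m[i,j]),\qquad p=\frac{s[i,x]}{s[i,j]},\qquad\psi=\int_i^xs[u,x]\,m(du).
\end{equation}
Let $v_n(x)$ be the infimum of $U_n(z,p)$ over all these choices. By \eqref{CS}, this is again a minimisation over at most four real numbers. We can now state the main result.

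\begin{thm}\label{main}
Let $C\subseteq[0,1]$ be any Borel set, and adopt either rule.
\begin{enumerate}
\item For every $x\in(0,1)$, $v_n(x)\downarrow\V(x)$ as $n\to\infty$.
\item If $x\in[i,j]\subseteq C$ with $i<j$, and $z,p,\psi$ are given by \eqref{start} with $s=s_0$, then
\[
\V(x)=U(z,p)-\psi .
\]
\item On the states with $i<j$, $U$ is the unique Borel solution of
\[
F=\cL F,\qquad0\le F\le\Phi .
\]
At such a state, for all $N,k\ge1$,
\[
(1-e^{-N/\Gamma})U\le\cL^N0\le U,\qquad
(1-e^{-N/\Gamma}-\Gamma^3/k)\,U_{1+Nk}\le U\le U_{1+Nk}.
\]
\end{enumerate}
In particular, in case (2), policies that take at most $n$ decisions achieve $\V(x)+O(n^{-1}\ln n)$.
\end{thm}
\begin{proof}
\emph{Step 1: $\V(x)\le U_n(z,p)-\psi$ for every choice in \eqref{start}.}
Fix $\eps>0$. Use $s$ on the initial interval $[i,j]$, and wait until $X$ is at one of its ends. Then repeat the following for $l=n,\dots,1$. Choose an extension of the current state that is $\eps$-optimal in the infimum defining $U_l$, adopt its profile, and wait until $X$ is at an end of the enlarged interval.

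During each wait $Y$ is a bounded martingale, so the upper end is reached first with probability $p'$. The policy is a finite binary tree, so no question of measurability arises. Once $X$ is at 0 or 1, all further waits have length zero. We finish, no later than $T$, at an end $\pm$ of a state $\hat z=(\hat\imath,\hat\jmath,\hat R,\hat M)$, and
\[
\E\,\Theta^\pm(\hat z)\le U_n(z,p)+n\eps .
\]
If $X$ is now at 1, complete the profile $\eps$-optimally for $K(\hat\imath,\hat M)$. This is admissible because $X$ has not been below $\hat\imath$, and it gives $\Pi(I_{T_1})\le\Pi(\hat\imath)\le\Theta^+(\hat z)+\eps$. Otherwise complete it with the minimiser in \eqref{Phi}, which gives $\Pi(I_{T_1})\le\Pi(0)=\Theta^\pm(\hat z)$. By Lemma \ref{identity}, $\cP+\psi\le U_n(z,p)+(n+1)\eps$.

\emph{Step 2: proof of (2).}
Every admissible policy has $[i,j]$ as an initial interval. The hitting time $\zeta$ of $\{i,j\}$ is an end time, and $X_\zeta=j$ with probability $p$. Inequality \eqref{lower}, Theorem \ref{verif} and Step 1 give
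\begin{equation}\label{chain}
U(z,p)\le\uU(z,p)\le\V(x)+\psi\le U(z,p).
\end{equation}

\emph{Step 3: proof of (3).}
Let $z$ be any state with $i<j$. Neither $U(z)$ nor $\uU(z)$ depends on the data inside $[i,j]$. We may therefore add $[i,j]$ to $C$, and choose $f$, $\sigma$ and $s_0'$ constant there so that $s_0[i,j]=R$ and $m_0[i,j]=M$. Then \eqref{chain}, with $x=i$ and with $x=j$, shows that $U(z)=\uU(z)$. The error bounds now follow from Lemma \ref{contr}.

Apply $\cL$ to $(1-q^N)U\le\cL^N0\le U$. By Lemma \ref{contr}(1),
\[
(1-q^{N+1})\cL U\le\cL^{N+1}0\le\cL U,
\]
so $U=\cL U$. If $F$ is any solution, the same lemma gives $(1-q^N)F\le\cL^N0\le F$ by induction, so $F=U$.

Taking $N=\lceil\Gamma\ln n\rceil$ and $k=\lfloor(n-1)/N\rfloor$ gives $U_n(z)-U(z)=O(n^{-1}\ln n)$. In case (2), the policy of Step 1 takes $n+1$ decisions. This proves the final assertion of the theorem.

\emph{Step 4: proof of (1).}
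Let $v=\lim v_n(x)$, which is the infimum of $U(z,p)$ over \eqref{start}. By Step 1, $\V(x)\le v$.

Suppose first that some nondegenerate interval containing $x$ lies in $C$ up to a null set. Then (2) gives $v\le\V(x)+\psi$, and $\psi\to0$ as the interval shrinks.

Otherwise $G$ has positive measure in $[i,x]$ and in $[x,j]$ whenever $i<x<j$. Fix $\eps\in(0,1)$. For $i$ and $j$ near $x$, we can increase $s_0'$ on $G$ so that $s[i,x]=s[x,j]=\eps$, while $m[i,j]\le m_0[i,j]\le\eps$. Letting $i,j\to x$ and using Lemma \ref{basic}(2), we get
\begin{equation}\label{atom}
v\le U\big((x,x,2\eps,\eps),\tfrac12\big).
\end{equation}

Now take an admissible policy with finite payoff and initial interval $\{x\}$. Then $\zeta=T\wedge\inf\{t:R_t+M_t\ge1\}$ is an end time. Define
\[
Z^\eps_t=(I_t,J_t,R_t+2\eps,M_t+\eps),\qquad p^\eps_t=\frac{s[I_t,X_t]+\eps}{R_t+2\eps}.
\]
Let $\tau_0=0$ and $\tau_{l+1}=\zeta\wedge\inf\{t>\tau_l:|Y_t-Y_{\tau_l}|=\eps\}$. The number
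\[
\pi_l=p^\eps_{\tau_l}+\frac{Y_{\tau_{l+1}}-Y_{\tau_l}}{R_{\tau_l}+2\eps}
\]
lies in $[0,1]$, and its conditional mean given $\F_{\tau_l}$ is $p^\eps_{\tau_l}$. The state $Z^\eps_{\tau_{l+1}}$ is an extension of $Z^\eps_{\tau_l}$, and it carries $\pi_l$ to $p^\eps_{\tau_{l+1}}$. By Lemma \ref{basic}(3),
\[
U(Z^\eps_{\tau_{l+1}},p^\eps_{\tau_{l+1}})\ge U(Z^\eps_{\tau_l},\pi_l).
\]
The right side is affine in $\pi_l$, so $U(Z^\eps_{\tau_l},p^\eps_{\tau_l})$ is a submartingale in $l$. It is bounded uniformly in $\eps$, because $U\le\Phi$ and $R_\zeta+M_\zeta\le1$. By continuity of $Y$, $\tau_l=\zeta$ eventually. Hence \eqref{atom} gives $v\le\E\,U(Z^\eps_\zeta,p^\eps_\zeta)$.

Let $\eps\downarrow0$. Upper semicontinuity and Fatou's lemma, followed by Theorem \ref{verif} and \eqref{lower}, give
\[
v\le\E\,U[\zeta]\le\E\,\Theta[T]\le\cP .\qedhere
\]
\end{proof}

Call a policy \emph{planned} if its profile agrees with a fixed member of $\M$ on all levels visited by time $T_1$.

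\begin{thm}\label{explicit}
Let $C$ be a Borel set and let $x\in[i,1]\subseteq C$, where $i<1$. Under either rule, $\V(x)$ is the infimum of the payoffs of planned policies.

If the flexible rule applies, $C$ is given by \eqref{union} and $x\ge c_0$, then
\begin{equation}\label{formula}
\V(x)=\int_{c_0}^xm_0[v,1]\,s_0(dv)+\kappa_1+s_0[x,1]\min_{\theta\in(0,\infty)^n}\Psi(\theta),
\end{equation}
and \eqref{opt} is a best plan to follow until $T_1$.
\end{thm}
\begin{proof}
On states with $j=1$, Theorem \ref{main}(3) gives $U^+=\Theta^+$, and hence $U^-=(\cL\Theta)^-$. Start at $i$ and follow a fixed $s$ until $T_1$. Then $I_{T_1}\le y$ with probability $R/R(y)$. By Lemma \ref{identity}, the infimum of the payoff over continuations after $T_1$ is $(\cL_s\Theta)^-(z)$. From $x>i$, the same holds conditionally on reaching $i$ before 1, and the infimum is $(\cL_s\Theta)(z,p)-\psi$. With Theorem \ref{main}(2), this proves the first claim.

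In the setting of \eqref{union}, Lemmas \ref{Kflex} and \ref{calc} give $U^+=r_0\mu_0+\kappa_1$ and $U^-=\kappa_1+r_0\min\Psi$. Substitute these in Theorem \ref{main}(2), using $(1-p)r_0=s_0[x,1]$ and $pr_0\mu_0-\psi=\int_{c_0}^xm_0[v,1]s_0(dv)$.
\end{proof}

For $n=1$ and $x=c_0$, formula \eqref{formula} is that of \cite[Lemma 3.5]{HJ}, whose variable $t$ is our $a_1$. Planned policies cease to suffice in the simplest two-sided problem.

\begin{prop}\label{blind}
Let $C=[i,j]$ with $0<i<j<1$, and let $x=i$. Under either rule, the infimum of the payoffs of planned policies is strictly larger than $\V(i)$.
\end{prop}
\begin{proof}
The two rules coincide here. Put $R=s_0[i,j]$ and $M=m_0[i,j]$. Consider plans with a given restriction to $[i,1]$, and put $a=m[i,1]$ and $b=s[i,1]$. By \eqref{formula} with $n=1$ and $d_1=0$, their least payoff is
\[
\min_{\theta>0}\Big\{ab(1+\theta)+\frac{\beta[0,i]^2}{Q(\theta)}\Big\},\qquad
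Q(\theta)=e^\theta\int_0^\theta\frac{e^{-u}}{1+u}\,du .
\]
A best plan $s$ therefore minimises $ab$, so that $s'=\sqrt{\rho R/M}$ on $[j,1]$ and $b/a=R/M$. On $[0,i]$ it follows \eqref{opt}.

At the minimising $\theta$ we have $ab=\beta[0,i]^2Q'/Q^2$. Also $\theta/(1+\theta)<Q<e^\theta-1$, and so $Q'=Q+1/(1+\theta)>1$. Since $H\ge1$,
\[
m[0,i]\le\int_0^iH\,dm=\frac{\beta[0,i]^2}{bQ}=\frac{aQ}{Q'}<a(e^\theta-1)=\frac MR\,s[0,i].
\]
Hence $\lambda:=s[0,j]/m[0,j]>R/M$.

The event $\{T_0<T_j\}$ has positive probability. On it, the profile on $(j,1]$ is still free at time $T_0$, and $\Pi(I_{T_1})=s[0,1]m[0,1]$. By \eqref{CS}, the unique choice on $(j,1]$ that minimises this product is $\sqrt{\rho\lambda}$, which differs from the plan. By Lemma \ref{identity}, switching to it on this event lowers the payoff by a fixed positive amount.
\end{proof}

\section{Concluding remarks and further problems}
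As observed in \cite{HJ}, the controlled process becomes Markov only when the whole chosen profile is recorded. Theorem \ref{main} shows that the controller needs much less. The profile already chosen matters only through $z$, $p$ and the additive term $\psi$, which no later decision affects.

Several questions remain. When there are free levels on both sides of $x$, our answer is a convergent recursion and a Bellman equation; we have no closed form, and we do not claim that the infimum is attained. We have proved a rate of convergence only when $x$ lies in an interval contained in $C$. One could also prescribe only the drift on $C$ from time zero, so that components of $C$ may be rescaled before $T_1$. Finally, the network problem raised in \cite{HJ} is not addressed here, since our proofs use the fact that the visited set has only two ends.

\end{document}
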